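# A Short Convergence Proof for Reputation-Based Federated Aggregation under Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the convergence theorem of Chu et al. for reputation-based aggregation in Federated Learning (FL). The theorem is false as printed, and we give explicit counterexamples. Its convergence rate and error denominators need the strong-convexity constant in place of the smoothness constant. A range condition that its proof uses implicitly must also be stated. We prove the corrected theorem with the original error terms and the original confidence level. The proof is self-contained and uses one application of Cantelli's inequality and one covering argument. It needs no analysis of medians, regression residuals or reputation scores, and no normal approximation.

## I. Introduction

In FL, a server trains a model from client updates without seeing the underlying data. Some clients may use this freedom to poison the model. Chu et al. [1] proposed a defence that limits the range of the updates, rectifies outliers, and averages the result with reputation weights. Their Theorem 1 asserts that, for an $L$-smooth and $\mu$-strongly convex loss and a learning rate $r<1/L$, with high probability

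$$\|w^t-w^*\|\le(1-Lr)^t\|w^0-w^*\|+\frac{\sqrt N}{L}\Delta_1+\frac1L\Delta_2. \tag{1}$$

Here $N$ is the number of parameters, $\Delta_1$ is an aggregation error, and $\Delta_2$ is a statistical error.

Their proof passes through the coordinate-wise median. It bounds the distance from the aggregate to the median using estimates for the reputation scores and a residual inequality of Fu et al. [3]. It then bounds the distance from the median to the true gradient by citing Yin et al. [2], whose argument rests on the Berry–Esseen theorem.

**Our Contributions:** We give a direct argument. If the honest gradients are close to one another but far from the true gradient, then they all err in the same direction. For independent, unbiased gradients this is exponentially unlikely, even with only a variance bound. This observation replaces both comparisons with the median.

We do not prove the printed statement, because it is false. Every change that we make to it is identified in Section III.

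**Our findings:** In this paper, we:

- Prove (1) with $\mu$ in place of the displayed occurrences of $L$, in the model analysed in [1]. The quantities $\Delta_1$ and $\Delta_2$, the allowed learning rates and the confidence level are unchanged. For $\mu=L$ the bound is exactly (1).
- Show that the replacement is necessary in both the rate and the denominators, even without attackers.
- Show that the range condition in that model cannot be dropped. Without it, a single attacker defeats the published algorithm.

Section II reviews the algorithm and earlier work. Section III states the guarantees, Section IV gives the counterexamples, and Section V concludes. The complete convergence proof is in the Appendix.

## II. Background

### A. Reputation-Based Aggregation

The server of [1] processes each coordinate of the $M$ messages in three steps.

1. **Rescale.** While the range exceeds a threshold $\varpi$, it computes the standard deviation $\sigma$ of the values, subtracts $\sigma$ from the largest, and adds $\sigma$ to the smallest.
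2. **Rectify.** It fits a repeated-median line to the values against their ranks. Values whose residuals give a low confidence score are replaced by the median.
3. **Average.** It takes a convex combination of the values, with weights derived from the clients' reputations.

Steps 2 and 3 never leave the interval spanned by the output of Step 1. Our convergence proof uses nothing else about them.

### B. Challenges in Proving the Printed Bound

**From $L$ to $\mu$:** The proof in [1] substitutes the upper bound $\|\nabla\mathcal L(w)\|^2\le L^2\|w-w^*\|^2$ into a term with coefficient $r^2-2r/(L+\mu)$. That coefficient is negative, so the substitution is invalid.

**From raw to rescaled messages:** The analysis in [1] uses one family of messages in two roles. Its honest members are the empirical gradients, which is needed to apply [2]. It also obeys the range limit $\varpi$, which is used to bound the regression slope. Both properties hold when rescaling leaves the honest gradients unchanged, but the algorithm does not ensure this.

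### C. Related Work

**Median-based analysis:** The form of $\Delta_2$ and the confidence level come from Yin et al. [2]. Their theorem assumes bounded skewness, which [1] does not assume and we do not need. From [2] and Chen et al. [4] we take the use of a finite net to handle iterates that depend on the data. We know of no other proof or correction of the theorem of [1].

**Analysis through honest disagreement:** Farhadkhani et al. [5] measure an aggregator's error against the diameter of the honest messages, and we adopt a similar viewpoint. Passing from a per-round error bound to convergence is standard. Sharma et al. [6] give a machine-checked version, with a high-probability result for sub-Gaussian noise. Our Lemma 1 and its method of proof are textbook material [9].

**Hulls of independent estimates:** The principle that independent estimates rarely all miss on the same side underlies the confidence regions of Kuchibhotla et al. [7]. Hayakawa [8] bounds the distance from the mean to the convex hull of bounded random vectors, using Berry–Esseen. Our Lemma 2 applies the principle of [7] in the direction of one client's error, where Cantelli's classical inequality suffices.

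## III. A Convergence Guarantee for Reputation-Based Aggregation

### A. FL Framework

Table I lists the notation. Norms are Euclidean unless marked otherwise.

**Table I: Notation**

| Symbol | Description |
|---|---|
| $M$, $p$ | number of clients and fraction of attackers |
| $H=(1-p)M$ | number of honest clients, labelled $1,\dots,H$ |
| $N=d$ | number of model parameters |
| $Q$ | number of samples per client |
| $\mathcal W$, $\upsilon$ | compact convex domain in $\mathbb R^d$ and its diameter |
| $\Lambda$ | $d\log(1+QML\upsilon)$ |

The population loss $\mathcal L(w)=\mathbb E\,\ell(w;z)$ has minimiser $w^*\in\mathcal W$. The honest clients draw their samples once, independently, from the population. We write $g_i(w)$ for the average of $\nabla\ell(w;z)$ over the $Q$ samples of client $i$.

This is the sampling model of the estimate from [2] on which the proof in [1] relies, although [1] also discusses heterogeneous data. Our proof needs only that the $g_i$ are independent and unbiased, with the smoothness and variance bounds below. For unequal sample sizes it applies with $Q$ equal to the smallest honest size. The largest size, printed in [1], does not work (Section IV-D).

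A *run* starts at $w^0\in\mathcal W$ and follows

$$w^{t+1}=\Pi_{\mathcal W}(w^t-r\,m^t),\qquad 0<r<1/L,$$

where $m^t$ is the aggregate gradient. The Euclidean projection $\Pi_{\mathcal W}$ is as in [2]. It has no effect when the iterates stay in $\mathcal W$, as [1] presumes.

### B. The Aggregation Model

The analysis in [1] uses the following two properties in each round.

- **(M1)** The aggregate is a convex combination of $M$ messages, possibly after rectification. The message of honest client $i$ is $g_i(w^t)$.
- **(M2)** In each coordinate, these messages have range at most $\varpi$.

Subject to these properties, the attackers' messages and all weights may depend arbitrarily on the data and the history. As in the proof in [1], $\varpi$ is measured on gradients. A threshold on the local models $w^t-rg_i(w^t)$ must be divided by $r$.

We need less than (M1)–(M2). Say that a run has *spread at most $\omega$* if, in each round and each coordinate, the vectors

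$$m^t,\ g_1(w^t),\ \dots,\ g_H(w^t)$$

take values in a common interval of length $\omega$. Every run satisfying (M1)–(M2) has spread at most $\varpi$.

### C. Theoretical Guarantees

We use the four assumptions of [1], with the moment bounds taken over $\mathcal W$.

**Assumption 1 (Smoothness).** The gradients of $\mathcal L$ and of every $\ell(\cdot;z)$ are $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Bounded Gradient).** $\mathbb E\|\nabla\ell(w;z)\|^2\le\mathcal G$ for $w\in\mathcal W$.

**Assumption 3 (Bounded Variance).** $\mathbb E\|\nabla\ell(w;z)-\nabla\mathcal L(w)\|^2\le V^2$ for $w\in\mathcal W$.

**Assumption 4 (Convexity).** $\mathcal L$ is $\mu$-strongly convex on $\mathbb R^d$, and $\nabla\mathcal L(w^*)=0$.

The error terms of [1] are

$$\Delta_1=\frac{M\left((M-1)\varpi+\frac{2E}{\sqrt M\,\delta}\right)}{1+(M-1)\,\frac{W}{\eta N+W}\cdot\frac{a\kappa N+aW}{\kappa N+aW}}, \tag{2}$$

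$$\Delta_2=\frac{2\sqrt2}{MQ}+\sqrt{\frac2Q}\,D_\epsilon V\left(\sqrt{\frac\Lambda H}+\frac{C\mathcal G}{\sqrt Q}+p\right). \tag{3}$$

Here $a\in[0,1]$ and $W,\kappa,\eta,\delta,\lambda>0$ are parameters of the algorithm, and $C=0.4748$. The number $E\ge0$ is $\frac{37\sqrt2\lambda(M+4)}{25(M-1)}$ times the supremum of the median absolute residual in Step 2. Finally, $D_\epsilon=\sqrt{2\pi}\exp(\Phi(1-\epsilon)^2/2)$. The function $\Phi$ is specified differently in [1] and [2], but our proof uses only $D_\epsilon\ge\sqrt{2\pi}$.

The symbols $V_w$ and $\upsilon$ in the theorem of [1] are not defined there. Following [2], we read them as the standard deviation bound $V$ and the diameter. Also following [2], we use $\upsilon$ inside the logarithm in condition (4), where [1] prints $D_\epsilon$.

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose that for some $\epsilon>0$*

$$\sqrt{\frac\Lambda H}+\frac{C\mathcal G}{\sqrt Q}+p\le\frac12-\epsilon. \tag{4}$$

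*Put $\xi=4d/(1+QML\upsilon)^d$. With probability at least $1-\xi$, every run of spread at most $\Delta_1/2$ satisfies, for all $t\ge0$,*

$$\|w^t-w^*\|\le(1-\mu r)^t\|w^0-w^*\|+\frac{\sqrt N}{\mu}\Delta_1+\frac1\mu\Delta_2. \tag{5}$$

*In particular, the guarantee applies to every run satisfying (M1)–(M2).*

**Corollary 1.** *On the same event, these runs satisfy $\|w^t-w^*\|\le2(\sqrt N\Delta_1+\Delta_2)/\mu$ whenever*

$$t\ge\frac1{\mu r}\log\frac{\mu\|w^0-w^*\|}{\sqrt N\Delta_1+\Delta_2}.$$

**Remark 1.** The proof gives more. It uses (4) only through $\Lambda\le H/4$. For every $\omega$ and every run of spread at most $\omega$, it yields the limiting error

$$\frac1\mu\left(2\sqrt N\,\omega+\frac8{3MQ}+V\sqrt{\frac{12\Lambda}{HQ}}\right).$$

The terms $C\mathcal G/\sqrt Q$ and $p$ in (3) are therefore unnecessary. The influence of the attackers' messages is accounted for by $\omega$.

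**Remark 2.** Since $\Delta_1\ge(M-1)\varpi$, the theorem also covers runs in which honest messages are altered. A standard deviation is at most half the range, so Step 1 never leaves the interval spanned by its input. Hence (5) applies to the published algorithm whenever the raw messages have coordinate range at most $(M-1)\varpi/2$.

Alternatively, replace Step 1 by clipping to the interval of length $\varpi$ centred at the median. As $p<1/2$, the median lies between honest values. Then (5) holds against unrestricted attackers whenever the honest gradients have coordinate range at most $(M-2)\varpi/2$.

## IV. Evaluation of the Corrections

### A. Setup

Let $k$ be a large integer, and let $\mathcal W$ be the unit disc in $\mathbb R^2$. Set

$$M=Q=k,\qquad L=1,\qquad r=\tfrac12,\qquad\epsilon=\tfrac14,\qquad\varpi=k^{-3},$$

and keep the other parameters of the algorithm fixed. We use the loss

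$$\ell(w;z)=\tfrac12(\mu w_1^2+w_2^2)-zw_1,\qquad 0<\mu\le1,\quad\mathbb Ez^2\le1,$$

with at most one attacker. Assumptions 1–4 hold with $V=1$ and $\mathcal G=4$. For large $k$, condition (4) holds with either $\upsilon$ or $D_\epsilon$ in the logarithm, and $\xi\to0$.

For values of range at most $\varpi$, the repeated-median slope lies in $[0,\varpi]$. The numbers "value minus slope times rank" thus have range at most $M\varpi$, and the intercept is their median. Every residual is therefore at most $M\varpi$ in absolute value, so $E=O(k\varpi)$. It follows that

$$\sqrt N\Delta_1+\Delta_2=O\big(\sqrt{\log k}/k\big). \tag{6}$$

Each violation below occurs with probability at least $1/2$. None depends on which entries are rectified or on which convex weights are used.

### B. The Constant $L$ Must Be Replaced

Both examples have no attackers and always satisfy (M1)–(M2). Step 1 is never triggered.

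**The rate:** Take $\mu=1/2$, $z=0$ and $w^0=(1,0)$, so that $w^*=0$. Every client sends $(1/2,0)$, and $\|w^1\|=3/4$. At $t=1$ the right side of (1) is $1/2+o(1)$, even if its denominators are changed to $\mu$.

**The denominators:** Let $z=\varpi$ with probability $1/(2k^2)$, and $z=0$ otherwise. Take $\mu=\mathbb Ez$ and $w^0=0$, so that $w^*=(1,0)$. With probability at least $1/2$, all $k^2$ samples vanish. Then $w^t=0$ and $\|w^t-w^*\|=1$ for all $t$. By (6), the limiting error in (1) is $o(1)$, so correcting only the rate does not suffice.

### C. The Range Condition Cannot Be Dropped

Here $\mu=L=1$, so (1) and (5) coincide, and $w^0=0$.

**The published rescaling:** A pass of Step 1 subtracts $\sigma$ from one value and adds it to another, so it *preserves the mean*. If the current range is $R\ge2\sigma$, the pass lowers the sum of squared deviations, $M\sigma^2$, by $2\sigma(R-\sigma)\ge2\sigma^2$. The loop therefore halts, with every value within $\varpi$ of the original mean. Consequently, the final aggregate is within $\varpi$ of the plain average in every coordinate.

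Take $z=0$, so that $w^*=0$, and let one attacker send $(k,0)$. The plain average is $(1,0)$, so $\|w^1-w^*\|\ge(1-\varpi)/2$. The right side of (5) is $o(1)$.

**Clipping around the median:** The clipping rule of Remark 2 does not make (5) unconditional either. Take no attackers, and let $z=\sqrt{10k}$ with probability $1/(10k)$ and $z=0$ otherwise. Then $\|w^*\|=(10k)^{-1/2}$.

Each client holds a nonzero sample with probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ a strict majority hold only zeros. The median gradient at $w$ is then $w$, and the aggregate is within distance $\varpi$ of it. Hence $\|w^{t+1}\|\le(\|w^t\|+\varpi)/2$, and $\|w^t\|\le\varpi$ for all $t$. The error stays at least $(10k)^{-1/2}-\varpi$, which exceeds (6). In particular, $\mathcal G$ cannot stand in for the skewness bound of [2].

### D. The Largest Sample Size Cannot Be Used

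Keep $\mu=1$ and $w^0=0$. Give each honest client one sample, and give $k$ samples to one attacker who sends $0$. Let $z=\sqrt{2k}$ with probability $1/(2k)$, and $z=0$ otherwise. With probability at least $1/2$, all honest samples vanish. The run then stays at $0$ and satisfies (M1)–(M2). Its error is $(2k)^{-1/2}$, which again exceeds (6).

## V. Conclusion

The convergence theorem of [1] fails as printed, but its corrected form has a short proof with the same error terms and confidence level. The guarantee comes from the range condition and the independence of the honest clients, and it holds for any convex weights. Explaining the experimental benefit of reputation reported in [1] would therefore require a finer bound.

## Appendix

### A. Proofs

The proof of Theorem 1 rests on two lemmas.

**Lemma 1.** *Under Assumptions 1 and 4, for $0<r<1/L$ and every $w$,*

$$\|w-r\nabla\mathcal L(w)-w^*\|\le(1-\mu r)\|w-w^*\|.$$

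**Lemma 2.** *Under Assumptions 1 and 3, if $\Lambda\le H/4$, then with probability at least $1-\xi$ every $w\in\mathcal W$ satisfies*

$$\|g_1(w)-\nabla\mathcal L(w)\|\le\max_{j\le H}\|g_1(w)-g_j(w)\|+\Delta_0,$$

*where*

$$\Delta_0=\frac8{3MQ}+V\sqrt{\frac{12\Lambda}{HQ}}.$$

#### 1) Proof of Lemma 1

Put $q=1-\mu r>0$ and

$$h(x)=\tfrac12\|x\|^2-r\big(\mathcal L(w^*+x)-\mathcal L(w^*)\big).$$

Then $h(0)=0$ and $\nabla h(0)=0$. Smoothness and $rL<1$ give $h\ge0$. Strong convexity gives, for all $x$ and $y$,

$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac q2\|y-x\|^2.$$

Apply this once with $y=x-\nabla h(x)/q$, and once with base point $0$, to obtain

$$\frac{\|\nabla h(x)\|^2}{2q}\le h(x)\le\frac q2\|x\|^2.$$

Thus $\|\nabla h(x)\|\le q\|x\|$, which is the claim for $x=w-w^*$. ∎

#### 2) Proof of Lemma 2

Note that $\xi=4de^{-\Lambda}$. If $H\le3$, then $\xi\ge4e^{-3/4}>1$ and there is nothing to prove. So let $H\ge4$, and define

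$$F(w)=\|g_1(w)-\nabla\mathcal L(w)\|-\max_{j\le H}\|g_1(w)-g_j(w)\|,\qquad v=\frac{V^2}{Q},\qquad s=\sqrt{\frac{12v\Lambda}{H}}.$$

**One point:** We claim that, for each fixed $w\in\mathcal W$,

$$\mathbb P\big(F(w)>s\big)\le e^{-4\Lambda}. \tag{7}$$

The errors $Y_j=g_j(w)-\nabla\mathcal L(w)$ are independent and centred, with $\mathbb E\|Y_j\|^2\le v$. The claim is immediate if $v=0$ or $\Lambda=0$, so assume $s>0$.

Let $u=Y_1/\|Y_1\|$, taking a fixed unit vector if $Y_1=0$. For every $j\le H$,

$$\langle Y_j,u\rangle=\|Y_1\|-\langle Y_1-Y_j,u\rangle\ge F(w).$$

So $F(w)>s$ forces all of $\langle Y_2,u\rangle,\dots,\langle Y_H,u\rangle$ to exceed $s$. Conditionally on $Y_1$, these variables are independent and centred, with variance at most $v$. Any such variable $X$ satisfies Cantelli's inequality,

$$\mathbb P(X>s)\le\frac{\mathbb E(X+v/s)^2}{(s+v/s)^2}\le\frac1{1+s^2/v}.$$

By convexity, $4^y\le1+3y$ on $[0,1]$. Taking $y=4\Lambda/H$, and using $H\ge4$ and $4^3>e^4$, we get

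$$\mathbb P\big(F(w)>s\big)\le\Big(1+\frac{12\Lambda}H\Big)^{-(H-1)}\le4^{-4\Lambda(H-1)/H}\le4^{-3\Lambda}\le e^{-4\Lambda}.$$

**All points:** Let $\gamma=2/(3QML)$, and fix a maximal $\gamma$-separated subset of $\mathcal W$. Every point of $\mathcal W$ is within $\gamma$ of this net. The open balls of radius $\gamma/2$ around its points are disjoint and lie in a ball of radius $\upsilon+\gamma/2$. Comparing volumes, the net has at most

$$(1+2\upsilon/\gamma)^d=(1+3QML\upsilon)^d\le e^{3\Lambda}$$

points. By (7) and a union bound, $F\le s$ on the whole net, except with probability at most $e^{-\Lambda}\le\xi$.

Each of the two terms of $F$ is $2L$-Lipschitz by Assumption 1. On this event, therefore, $F\le s+4L\gamma=\Delta_0$ throughout $\mathcal W$. ∎

#### 3) Proof of Theorem 1 and Corollary 1

Condition (4) gives $\Lambda\le H/4$. As above, we may assume $M\ge H\ge4$, since otherwise $\xi>1$.

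Both fractions in the denominator of (2) lie in $[0,1]$, so that denominator is at most $M$. Hence $\Delta_1\ge(M-1)\varpi\ge2\varpi$, and every run satisfying (M1)–(M2) has spread at most $\Delta_1/2$. Also $\Delta_0\le\Delta_2$, because $8/3\le2\sqrt2$ and $12\le4\pi\le2D_\epsilon^2$.

Work on the event of Lemma 2, and take any run of spread at most $\omega$. Any two of $m^t,g_1(w^t),\dots,g_H(w^t)$ are within distance $\sqrt N\omega$. Thus

$$\|m^t-\nabla\mathcal L(w^t)\|\le\|m^t-g_1(w^t)\|+\|g_1(w^t)-\nabla\mathcal L(w^t)\|\le2\sqrt N\omega+\Delta_0.$$

Projection onto $\mathcal W$ does not increase the distance to $w^*$, so Lemma 1 gives

$$\|w^{t+1}-w^*\|\le(1-\mu r)\|w^t-w^*\|+r\big(2\sqrt N\omega+\Delta_0\big).$$

Summing the geometric series,

$$\|w^t-w^*\|\le(1-\mu r)^t\|w^0-w^*\|+\frac{2\sqrt N\omega+\Delta_0}{\mu}.$$

This is the bound of Remark 1. Taking $\omega=\Delta_1/2$ and using $\Delta_0\le\Delta_2$ proves (5). Corollary 1 follows from $(1-\mu r)^t\le e^{-\mu rt}$. ∎
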